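# Learning in a Partially Hard-Wired Tanh Network with Noisy Inputs and an Arbitrary Feedback Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuan & Hornik (1991) established consistency and asymptotic normality of back-propagation in a partially hard-wired Elman network whose feedback matrix makes the state recursion a contraction. For tanh units we remove every restriction on this matrix. We require instead nondegenerate input weights and inputs with an absolutely continuous component in one direction. For stationary ergodic data with suitable moments, the network then settles into one of finitely many stationary regimes. Estimates truncated to a box, with decreasing learning rates of order $1/t$, converge almost surely to the stationary set of that regime's mean squared error. For regenerative data satisfying moment and near epoch dependence conditions, they are asymptotically normal given the regime and given convergence to an interior minimizer of sufficient curvature. If arbitrarily small Gaussian noise is added to the inputs, the corresponding conclusions hold under Kuan & Hornik's mixing conditions, with stationarity needed only for normality.

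## 1 Introduction

A recurrent network is easy to train when its feedback connections are fixed in advance. The recurrent activations then do not depend on the learnable weights, and ordinary back-propagation (BP) applies. Kuan & Hornik (1991), henceforth KH, proposed such a network and proved consistency and asymptotic normality of the BP estimates. The same principle underlies echo state networks (Jaeger, 2001).

For tanh units, KH require the feedback matrix to have Frobenius norm less than one. This rules out networks that store a bit, oscillate on their own, or behave chaotically. Later convergence results for recurrent learning also rest on contraction or on stability of the state trajectory (Kuan, Hornik, & White, 1994; Massé & Ollivier, 2020; Lam, Sirignano, & Spiliopoulos, 2025).

We show that randomness in the inputs can replace stability. The feedback matrix may be any real matrix, singular or not, and a single scalar input may drive any number of units. We assume that every recurrent unit is connected to the input, that no two have the same input weights and bias up to sign, and that the inputs are nonsingular in a direction which distinguishes the units. Under these assumptions and the moment and learning rate conditions of section 4, we obtain three results.

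1. For stationary ergodic data, with no mixing condition, the network has finitely many regimes. From every initial state, the BP estimates converge almost surely to the stationary set of the mean squared error in the regime selected (theorem 4.3).
2. For regenerative data with near epoch dependent targets, the estimates satisfy a functional central limit theorem, conditionally on the regime and on a sufficiently curved interior limit point (theorem 4.4).
3. If arbitrarily small Gaussian noise is added to the inputs, KH's data conditions suffice. Their normality condition can even be relaxed from near epoch dependence of size $-8$ to size $-1$ (theorem 4.5).

All three rest on proposition 3.2: after $n+3$ absolutely continuous scalar inputs, the law of the state of an $n$-unit network depends continuously, in total variation, on the initial state. Some assumption of our kind is needed, since BP can fail to converge even with bounded i.i.d. data. Our results do not contain those of KH for discrete inputs or general activation functions.

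Section 2 reviews earlier work, and section 3 presents the network and its smoothing property. The limit theorems are in section 4, followed by conclusions in section 5. The appendix contains the proofs.

## 2 Recurrent Networks

The recurrent part of an Elman (1990) network with $k$ inputs and $n$ recurrent tanh units is

$$a_t=G(x_t,a_{t-1}):=\tanh(Cx_t+Da_{t-1}+b),\qquad a_0\in K:=[-1,1]^n. \tag{1}$$

Here $\tanh$ acts unitwise and $a_0$ is nonrandom. A prime denotes transposition, $|\cdot|$ is the euclidean norm, and $C_i$ is the $i$-th row of $C$.

The usual analysis of (1) shows that trajectories with the same inputs approach each other. Yildiz, Jaeger, & Kiebel (2012) give conditions for this echo state property, and Gonon, Grigoryeva, & Ortega (2020) derive risk bounds under contraction. Ortega & Rossmannek (2025) study solutions and fading memory without it. The results on recurrent learning cited in the introduction train $D$ as well, which we do not. General limit theorems for stochastic approximation with Markov noise (Benveniste, Métivier, & Priouret, 1990; Fort, 2015; Li, Liang, & Zhang, 2023) assume ergodic properties of the driving chain. For (1) with large $D$, those properties are what has to be proved.

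The closest work uses noise in place of contraction. Maass & Sontag (1999) and Ben-Hur, Roitershtein, & Siegelmann (2004) apply Doeblin-type conditions to networks with noisy states. Araújo (2000) and Barrientos, Nakamura, Nakano, & Toyokawa (2022) obtain finitely many limiting regimes for i.i.d. random maps with absolutely continuous transition laws. Barrientos, Malicet, Nakamura, Nakano, & Toyokawa (2025) treat Markov noise. When noise enters only through the input, one can combine forward accessibility, studied for recurrent networks by Albertini & Dai Pra (1995), with Meyn & Tweedie (1993, chapter 7). That route gives the ergodic behavior of accessible networks with i.i.d. inputs having a lower semicontinuous density.

Accessibility forces $[C,D]$ to have rank $n$. Low-rank and layered networks may remain on lower-dimensional sets forever, so that their transition laws are singular. Our argument covers these networks, and it covers data that are not Markov.

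## 3 A Partially Hard-Wired Network with Arbitrary Feedback

As in KH, the weights $C,D,b$ are hard-wired. The output is

$$F(x_t,a_{t-1},\theta)=\phi\big(W_f\tanh(C_fx_t+D_fa_{t-1}+b_f)+W_ra_t+v\big), \tag{2}$$

where $\theta\in\mathbb R^p$ collects $W_f,W_r,C_f,D_f,b_f,v$. The unitwise output activation $\phi$ is infinitely differentiable. The feedforward group may be empty, which gives an echo state network.

Let $\Theta$ be a compact box with nonempty interior, and let $\pi$ denote truncation to $\Theta$. With targets $y_t$ and $\hat\theta_1\in\Theta$, the BP algorithm is

$$\hat\theta_{t+1}=\pi\big(\hat\theta_t+\eta_th_t(\hat\theta_t)\big),\qquad h_t(\theta)=\nabla_\theta F(x_t,a_{t-1},\theta)\big(y_t-F(x_t,a_{t-1},\theta)\big). \tag{3}$$

**Definition 3.1.** Let $e\in\mathbb R^k$ be a unit vector and $c=Ce$. The hard-wired weights are *separated along $e$* if no $c_i$ is zero and, for $i\ne j$ and $s=\pm1$, the equality $c_i=sc_j$ implies $C_i=sC_j$ and $b_i\ne sb_j$.

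The definition does not involve $D$. Suppose that no row of $C$ vanishes and that $(C_i,b_i)\neq\pm(C_j,b_j)$ for $i\ne j$. Then it holds for all $e$ outside finitely many hyperplanes. These requirements on $C$ and $b$ are familiar from Sussmann (1992).

Throughout, $N:=n+3$, and $\|\mu\|:=\sup_B|\mu(B)|$ is the total variation norm of a signed measure.

**Proposition 3.2.** *Let the weights be separated along $e$, and let $D$ be arbitrary. Fix $w_1,\dots,w_N\in\mathbb R^k$. Let $\Phi(a,\xi)$ be the state reached from $a$ under the inputs $x_t=w_t+\xi_te$, $t=1,\dots,N$. For every $f\in L^1(\mathbb R^N)$, the image of the measure $f(\xi)\,d\xi$ under $\Phi(a,\cdot)$ is continuous in $a$ in total variation.*

The reason is that, for almost every input sequence, a small change of the initial state can be cancelled exactly by a small change of $\xi$.

## 4 Asymptotic Properties of the BP Algorithm

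The data are generated by an underlying process $\{V_t\}_{t\in\mathbb Z}$. Write $x_t=w_t+\xi_te$ with $\xi_t=e'x_t$.

**Definition 4.1.** The inputs are *nonsingular along $e$* if the following holds for some $T\ge N$. With

$$Y=\big((V_s)_{s\le0},\ w_1,\dots,w_N,\ x_{N+1},\dots,x_T,\ (V_s)_{s>T}\big),$$

the law of $(Y,\xi_1,\dots,\xi_N)$ is not singular with respect to the product of the law of $Y$ and Lebesgue measure.

Our conditions for consistency are the following.

**A.1.** $\{V_t\}$ is stationary and ergodic, with values in a standard Borel space. The input $x_t$ is a fixed measurable function of $V_t$, and $y_t$ is a fixed measurable function of $(V_{t+s})_{s\in\mathbb Z}$. All moments of $x_0$ are finite, and $E|y_0|^2<\infty$.

**A.2.** For some $e$, the weights are separated along $e$ and the inputs are nonsingular along $e$.

**A.3.** The rates $\eta_t>0$ are nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_t=O(1/t)$.

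Nonsingularity holds, for instance, if $V_t=x_t$ and $x_0$ has a conditional density given all other inputs. It also holds if $x_t=\tilde x_t+\varepsilon_te$, where $(\tilde x_t,y_t)$ is any stationary ergodic sequence and $\varepsilon_t$ is independent i.i.d. noise with a nonzero absolutely continuous component. The noise may be bounded, arbitrarily small, and zero with probability close to one.

The next lemma takes the place of KH's lemma 4.2.

**Lemma 4.2.** *Assume A.1 and A.2. There are finitely many stationary laws $\mu_1,\dots,\mu_J$ for $(V_t,a_t)_{t\in\mathbb Z}$, each satisfying the recursion (1) and giving $\{V_t\}$ its prescribed law, with the following property. For every $a_0\in K$ there is a random index $\iota\in\{1,\dots,J\}$ such that*

$$\frac1t\sum_{s=1}^tf\big((V_{s+i})_{i\in\mathbb Z},a_{s-1},a_s\big)\to E_\iota f\quad\text{a.s.}$$

*Here $E_j$ is expectation under $\mu_j$, and $f$ is any measurable function that is continuous in its last two arguments and whose supremum in absolute value over those arguments is integrable.*

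We call $\mu_j$ the $j$-th *regime*, and put

$$Q_j(\theta)=\tfrac12E_j|y_1-F(x_1,a_0,\theta)|^2,\qquad \bar h_j=-\nabla Q_j.$$

Let $\mathcal N(\theta)$ be the outer normal cone of $\Theta$ at $\theta$. The ordinary differential equation (ODE) of regime $j$ is

$$\dot\theta\in\bar h_j(\theta)-\mathcal N(\theta),\qquad\theta\in\Theta. \tag{4}$$

In the interior of $\Theta$ it reads $\dot\theta=\bar h_j(\theta)$. Its equilibria are the stationary points of $Q_j$ on $\Theta$.

Put $\tau_t=\sum_{1\le i<t}\eta_i$. Let $\theta^0(\cdot)$ interpolate linearly between the values $\theta^0(\tau_t)=\hat\theta_t$, and set $\theta^t(\tau)=\theta^0(\tau_t+\tau)$.

**Theorem 4.3.** *Consider the network (1), (2) and the algorithm (3) under A.1–A.3. For every $D$, $a_0$ and $\hat\theta_1$, the following statements hold with probability one.*

*(a) The sequence $\{\theta^t(\cdot)\}$ is equicontinuous on bounded intervals, and each of its limits solves (4) with $j=\iota$.*

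*(b) $Q_\iota(\hat\theta_t)$ converges, and the distance from $\hat\theta_t$ to the set of stationary points of $Q_\iota$ on $\Theta$ tends to zero.*

*(c) If $\hat\theta_t$ returns infinitely often to a compact subset of the domain of attraction of the asymptotically stable equilibria of (4) with $j=\iota$, then it converges to one of them. The limit is a local minimizer of $Q_\iota$ on $\Theta$.*

**Remark 1.** The ODE can really be random. Let $a_t=\tanh(2a_{t-1}+x_t)$ and $a_0=0$, with $x_t$ i.i.d. uniform on $[-0.1,0.1]$. The intervals $[1/2,1]$ and $[-1,-1/2]$ are both absorbing, and each is reached with positive probability. With a linear output unit and $y_t=1$, the two outcomes give different mean fields. Thus KH's theorem 4.3 becomes false if its contraction condition is simply deleted.

**Remark 2.** Neither half of A.2 can be omitted. The example at the end of the appendix has three recurrent units and bounded i.i.d. data. Each half of A.2 holds along some direction, but they do not hold along the same one. The estimates follow two different ODEs in alternation and almost surely fail to converge.

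For a limit distribution we need quantitative control of the dependence in the data.

**B.1.** $\{V_t\}$ is regenerative. That is, certain values of $V_t$, of positive total probability, are designated as *marks*, and a *cycle* runs from just after one mark through the next. Given that $V_0$ is a mark, the two-sided sequence of cycles is i.i.d.

**B.2.** Let $\ell$ be the length of the cycle containing time $0$, and put $\|Z\|_*=\big(E[\ell\,(1+|x_0|)^4|Z|^2]\big)^{1/2}$. Then $\|1+|y_0|\|_*<\infty$. Moreover, there are functions $y^{(m)}$ of $V_{-m},\dots,V_m$ such that the numbers $\nu_m=\|y_0-y^{(m)}\|_*$ are summable.

**B.3.** $\eta_t=\eta/t$, $\theta^*$ is an interior point of $\Theta$, and all eigenvalues of $A=\nabla^2Q_j(\theta^*)$ exceed $1/(2\eta)$.

B.1 covers i.i.d. sequences and hidden Markov models with a positive recurrent countable state space. After splitting, it also covers positive Harris chains with a one-step minorization. Under B.1, the inputs are nonsingular along every direction as soon as their finite-dimensional laws have densities. To see this, restrict to the event that $V_0$ and $V_T$ are marks.

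Recall that $\{Z_t\}$ is *near epoch dependent* (NED) *of size $-a$* if

$$\sup_t\big\|Z_t-E(Z_t\mid V_{t-m},\dots,V_{t+m})\big\|_{L^2}=O(m^{-\lambda})\quad\text{for some }\lambda>a.$$

For i.i.d. $V_t$ and bounded inputs, B.2 holds with two moments of $y_t$ and NED of size $-1$.

**Theorem 4.4.** *Assume A.1, A.2, B.1 and B.2, and let $D$ be arbitrary.*

*(a) Theorem 4.3 remains true if the bound $O(1/t)$ in A.3 is relaxed to $O(t^{-\gamma})$ for some $\gamma\in(1/2,1]$.*

*(b) Assume also B.3, and suppose that $\mathcal E=\{\iota=j,\ \hat\theta_t\to\theta^*\}$ has positive probability. Conditionally on $\mathcal E$, the processes*

$$U^t(\tau)=(te^\tau)^{1/2}\big(\hat\theta_{\lfloor te^\tau\rfloor}-\theta^*\big),\qquad\tau\ge0,$$

*converge weakly to the stationary solution of*

$$dU=(I/2-\eta A)U\,d\tau+\eta\,\Sigma^{1/2}dW.$$

*Here $W$ is a standard Wiener process, and $\Sigma$ is the long-run covariance of $h_t(\theta^*)$ in regime $j$, defined in lemma C. In particular, given $\mathcal E$,*

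$$\sqrt t\,(\hat\theta_t-\theta^*)\xrightarrow{\mathcal D}N(0,S),\qquad(\eta A-I/2)S+S(\eta A-I/2)=\eta^2\Sigma.$$

We finally return to the data considered by KH, which need be neither stationary nor regenerative. Condition C.1 is their A.1, and C.3 combines their A.3 and A.4.

**C.1.** For some $r\ge4$, $\{V_t\}$ is $\phi$-mixing of size $-r/(2r-2)$ or $\alpha$-mixing of size $-r/(r-2)$. The sequence $(\tilde x_t,y_t)$ is NED on $\{V_t\}$ of size $-1$, $\tilde x_t$ is uniformly bounded, and $\sup_tE|y_t|^r<\infty$.

**C.2.** The network receives $x_t=\tilde x_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2I_k)$ with $\sigma>0$, independent of $\{V_t\}$. The weights are separated along some direction.

**C.3.** $\eta_t>0$, $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and $\bar h(\theta)=\lim_tEh_t(\theta)$ exists on $\Theta$.

**Theorem 4.5.** *Assume C.1–C.3, and let $D$ be arbitrary. Then $\bar h=-\nabla Q$ for a smooth nonrandom function $Q$, and the conclusions of theorem 4.3 hold with $Q$ in place of $Q_\iota$.*

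*If $(V_t,\tilde x_t,y_t)$ is moreover stationary and B.3 holds for $Q$, then the conclusion of theorem 4.4(b) holds conditionally on $\{\hat\theta_t\to\theta^*\}$, provided this event has positive probability.*

**Remark 3.** A user can enforce the noise condition in C.2 by perturbing the inputs. The criterion $Q$ is then, up to an additive constant, half the limiting mean squared error of the network fed with the perturbed inputs.

## 5 Conclusions

For tanh networks with separated input weights and nonsingular inputs, the limit theory of BP needs no stability condition on the hard-wired feedback. Multistability affects which of finitely many error criteria is being minimized, and chaos does not prevent convergence.

We have not shown that saddle points are avoided, and we give no useful bound on the number of regimes or on the constants in the mixing estimates. We also leave open asymptotic normality for general mixing data with bounded input noise.

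## Appendix

The use of poles to separate tanh units goes back to Sussmann (1992) and Fefferman (1994). The differentiation argument in the next proof is a classical one from differential algebra.

**Lemma A.** *Let $c_i>0$, let the pairs $(c_i,s_i)$, $i=1,\dots,n$, be distinct, and put $g(z)=\tanh(s+cz)$.*

*(i) For every nonzero $\gamma\in\mathbb R^n$, the function $\gamma'g$ has a pole in $\mathbb C$.*

*(ii) Let $q:\mathbb R^n\to\mathbb R^M$ be real analytic, let $v$ be a $\mathbb C^M$-valued meromorphic function without real poles, and let $\beta\in\mathbb R^n$. Put $\tilde q(a,u)=q(\tanh(Da+\beta+cu))$. If $\tilde q(g(z),u)'v(z)=0$ for all real $z,u$, then $\tilde q(a,u)'v(z)=0$ for all $a\in K$ and all real $z,u$.*

**Proof.** (i) Among the indices with $\gamma_i\ne0$, choose one with largest $c_i$. The component $g_i$ has a pole at $(-s_i+\mathrm i\pi/2)/c_i$. If $g_j$ shares this pole and $\gamma_j\ne0$, then $c_j$ is an odd multiple of $c_i$. Hence $c_j=c_i$ and $s_j=s_i$, so $j=i$. The pole therefore does not cancel.

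(ii) We first show that the functions $\exp(\gamma'g)$, for distinct real vectors $\gamma$, are linearly independent over the meromorphic functions on $\mathbb C$. Otherwise take a shortest relation and normalize it to

$$1+\sum_{m\ge2}v_m\exp(\gamma_m'g)=0,\qquad v_m\not\equiv0,\quad\gamma_m\ne0.$$

Its derivative is a shorter relation, so all coefficients of the derivative vanish. Thus $\dot v_2/v_2=-\gamma_2'\dot g$. The left side has only simple poles, while by (i) the right side has a double pole. This is a contradiction.

Now use $\tanh\zeta=(1-e^{-2\zeta})/(1+e^{-2\zeta})$ and expand $q$ around $(1,\dots,1)'$. For all sufficiently large $u$ and all $a\in K$, we get an absolutely convergent series

$$\tilde q(a,u)=\sum_{\alpha\in\mathbb N_0^n}q_\alpha e^{-2\alpha'(Da+\beta+cu)}=\sum_\lambda e^{-\lambda u}\sum_\gamma q_{\lambda,\gamma}\,e^{\gamma'a}.$$

Since all $c_i$ are positive, the exponents $\lambda$ form a discrete set and each inner sum is finite. By the hypothesis and uniqueness of the coefficients of a Dirichlet series,

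$$\sum_\gamma q_{\lambda,\gamma}'v(z)\,e^{\gamma'g(z)}\equiv0\quad\text{for each }\lambda.$$

Linear independence gives $q_{\lambda,\gamma}'v\equiv0$ for all $\lambda,\gamma$. This proves the assertion for large $u$, and analyticity extends it to all $u$. ∎

**Proof of proposition 3.2.** Changing the signs of units, we may assume that all $c_i>0$. Put $\beta_t=b+Cw_t$, so that

$$a_t=\tanh(Da_{t-1}+\beta_t+c\,\xi_t).$$

If $c_i=c_j$ with $i\ne j$, then $\beta_{t,i}\neq\beta_{t,j}$. In this proof $a_0$ ranges over $\mathbb R^n$.

Call time $t$ *regular* if the pairs $(c_i,(Da_{t-1}+\beta_t)_i)$ are distinct. For every $a_0$, each $t\ge2$ is regular for almost all $\xi$. Indeed, if $c_i=c_j$, the difference of the second entries is analytic in $\xi_{t-1}$. Its limits at $\pm\infty$ have sum $2(\beta_{t,i}-\beta_{t,j})\ne0$, so it does not vanish identically.

*Step 1: perturbations of the state can be cancelled.* Fix $a_0$. Let $\Phi_t(a;\xi_{t+1},\dots,\xi_N)$ be the final state when $a_t=a$. With derivatives evaluated along the trajectory, define

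$$P_t=\{(\partial_a\Phi_t)'\varrho:\ \varrho\in\mathbb R^n,\ \varrho'\partial_\xi\Phi_t=0\}.$$

Put $\Lambda(a)=I-\operatorname{diag}(a)^2$ and $\Lambda_t=\Lambda(a_t)$. The chain rule gives

$$P_N=\mathbb R^n,\qquad P_{t-1}=\{D'\Lambda_t\varrho:\ \varrho\in P_t,\ c'\Lambda_t\varrho=0\}. \tag{a1}$$

The dimension of $P_t$ is the difference of the ranks of two analytic matrices. It therefore equals a constant $d_t$ for almost all $\xi$. By (a1), $d_{N-1}\le n-1$ and $d_{t-1}\le d_t$.

We claim that $d_{t-1}<d_t$ whenever $2\le t\le N-1$ and $d_t>0$. If not, then $\{0\}\ne P_t\perp\Lambda_tc$ almost everywhere. By Fubini's theorem we can fix all inputs except $(z,u)=(\xi_t,\xi_{t+1})$ so that $t$ is regular and this relation holds for almost all $(z,u)$. Then $a_t=g(z)$ with $g$ as in lemma A, and $\Lambda_tc=\dot g(z)$.

Consider the matrix

$$B(a)=\big[\partial_a\Phi_{t+1}(a)\Lambda(a)c,\ \ \partial_\xi\Phi_{t+1}(a)\big],$$

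which is analytic on $\mathbb R^n$. The space $P_t$ consists of the vectors $D'\Lambda(a)\,\partial_a\Phi_{t+1}(a)'\varrho$ with $a=a_{t+1}$ and $\varrho'B(a)=0$.

Let $r$ be the maximal rank of $B(a_{t+1})$ as $(z,u)$ varies. Choose a point where this rank is attained and $P_t\ne\{0\}$. Choose $\varrho_0$ giving a nonzero element of $P_t$ there. In particular $r<n$.

Let $\Delta(a)$ be the coefficient of $\lambda^{n-r-1}$ in the adjugate of $\lambda I+B(a)B(a)'$. It is analytic in $a$. Diagonalization shows that it is a positive multiple of the orthogonal projection onto $\ker B(a)'$ when $B(a)$ has rank $r$, and is zero when the rank is smaller. Hence

$$q(a)=\Lambda(a)\,\partial_a\Phi_{t+1}(a)'\Delta(a)\varrho_0$$

is analytic, $D'q(a_{t+1})\in P_t$ for all $(z,u)$, and $D'q(a_{t+1})\ne0$ at the chosen point.

Orthogonality now gives $q(a_{t+1})'D\dot g(z)=0$ for almost all $(z,u)$, and so for all $(z,u)$. Apply lemma A(ii) with $v=D\dot g$ and $\beta=\beta_{t+1}$. It yields $(D'\tilde q(a,u))'\dot g\equiv0$ for every $a\in K$ and every $u$. By lemma A(i), $D'\tilde q\equiv0$. This contradiction proves the claim.

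It follows that $d_3=d_{N-n}=0$. Thus, for every $a_0$ and almost every $\xi$,

$$\operatorname{range}\partial_a\Phi_3\subseteq\operatorname{range}\partial_\xi\Phi_3. \tag{a2}$$

*Step 2: the rank does not depend on the initial state.* Let $r^*$ be the maximal rank of $\partial_\xi\Phi_3(a_3;\xi_4,\dots,\xi_N)$ over all $a_0$ and $\xi$. Fix $\xi_4,\dots,\xi_N$ from a maximizing point, and let $q(a)$ be a minor of order $r^*$ that is nonzero there.

Given any $a_0$, choose $\xi_1$ so that time $2$ is regular. Lemma A(ii) with $v=1$ shows that $q(a_3)$ cannot vanish identically in $(\xi_2,\xi_3)$. So for every $a_0$, the matrix $\partial_\xi\Phi_3$ has rank $r^*$ for almost all $\xi$.

The range of the full differential of $\Phi=\Phi_0$, taken with respect to $(a,\xi)$, lies in that of $[\partial_a\Phi_3,\partial_\xi\Phi_3]$. By (a2), this differential has rank at most $r^*$ almost everywhere, and hence everywhere. On the other hand, $\partial_\xi\Phi$ contains the columns of $\partial_\xi\Phi_3$. Therefore, for every $a^*$, the set of $\xi^*$ at which $\partial_\xi\Phi(a^*,\xi^*)$ has rank $r^*$ is open and has full measure.

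*Step 3: change of variables.* Near such a point, choose $r^*$ components $\Phi^I$ of $\Phi$ and $N-r^*$ coordinates $\xi^{I'}$ so that

$$H_a(\xi)=\big(\Phi^I(a,\xi),\xi^{I'}\big)$$

is a local diffeomorphism in $\xi$. The full differential has constant rank $r^*$ nearby. Thus $\Phi$ is locally a function of $\Phi^I$ alone, and this function does not depend on $a$.

Let $f$ be continuous and supported sufficiently near $\xi^*$. The change of variables formula shows that the image of $f\,d\xi$ under $H_a$ is continuous at $a^*$ in total variation. The same then holds for its image under $\Phi(a,\cdot)$. Such functions span a dense subspace of $L^1$, and taking images does not increase total variation. The proposition follows. ∎

For the next proofs, identify the state space of $V_t$ with a Borel subset of $[0,1]$ and work on $\Omega=[0,1]^{\mathbb Z}$. Denote the left shift by $\vartheta$. Let $P_\omega$ be a regular conditional law given $(V_s)_{s\le0}$, and let $a_t^a$ solve (1) with $a_0=a$.

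**Lemma B.** *Assume A.1 and A.2, and let $\kappa_t$ be integer-valued random variables. Let $P_\omega^{t,a}$ be the law of $(a_t^a,(V_s)_{s>t},\kappa_t)$ under $P_\omega$. For almost every $\omega$,*

$$\lim_{t\to\infty}\ \lim_{\delta\downarrow0}\ \sup_{a,\bar a\in K,\ |a-\bar a|<\delta}\big\|P_\omega^{t,a}-P_\omega^{t,\bar a}\big\|=0.$$

**Proof.** By definition 4.1, there is an event $O$ of positive probability on which the law of $(Y,\xi_1,\dots,\xi_N)$ is absolutely continuous with respect to the stated product measure. For $s\geq0$, let $O_s$ be the event that $s$ is the first nonnegative time with $\vartheta^s\omega\in O$. By ergodicity, these events partition $\Omega$ up to a null set.

Fix $s\le t-T$ and an integer $i$, and write $Y_s=Y\circ\vartheta^s$. Given $Y_s$, the law of $(\xi_{s+1},\dots,\xi_{s+N})$ restricted to $O_s\cap\{\kappa_t=i\}$ has a density.

The variable $Y_s$ determines $(V_u)_{u\le0}$, $(V_u)_{u>t}$ and $w_{s+1},\dots,w_{s+N}$. It also determines the continuous map $a\mapsto a_s^a$ and the map from $a_{s+N}$ to $a_t$. By proposition 3.2, the conditional law of $(a_t^a,(V_u)_{u>t})$ given $Y_s$, restricted to this event, is uniformly continuous on $K$ in total variation. Its modulus of continuity is at most the conditional probability of the event.

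Integrate with respect to $P_\omega$ and sum over $s$ and $i$. By dominated convergence, the inner limit in the lemma is at most $P_\omega(\bigcup_{s>t-T}O_s)$. This tends to zero. ∎

**Proof of lemma 4.2.** Put $\mathcal T(\omega,a)=(\vartheta\omega,G(x_1,a))$. Consider the empirical distributions of the shifts of the path $(V_t,a^a_{t-1})_{t\ge1}$ in the compact space $([0,1]\times K)^{\mathbb N}$. Let $\mathcal L(\omega,a)$ be their weak limit, and put $\mathcal L=\dagger$ if there is no limit.

The map $\mathcal L$ is Borel and $\mathcal T$-invariant. For every $t$, it is a function of $a_t^a$ and $(V_s)_{s>t}$. For a Borel set $B$ of its values, put

$$u_B(\omega,a)=P_\omega\big(\mathcal L(\cdot,a)\in B\big).$$

By lemma B, the family $\{u_B(\omega,\cdot)\}_B$ is equicontinuous for almost every $\omega$. By stationarity,

$$P\big(\mathcal L(\cdot,a)\in B\mid V_s,\ s\le t\big)=u_B\big(\mathcal T^t(\omega,a)\big). \tag{a3}$$

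*Step 1: the limit exists.* Fix $a_0$. Let $m_t$ be the average of the laws of $\mathcal T^s(\omega,a_0)$ over $0\le s<t$, and let $m$ be a weak limit along a subsequence. All these measures have first marginal $P$. Approximation in $L^1(P;C(K))$ therefore shows that, along this subsequence, $\int f\,dm_t\to\int f\,dm$ for every bounded measurable $f$ that is continuous in $a$. This class of functions is preserved by composition with $\mathcal T$, so $m$ is $\mathcal T$-invariant.

The state $a_s$ depends only on $(V_u)_{u\le s}$. Hence, for bounded measurable $f_1$ and continuous $f_2$,

$$\int f_1(\omega)f_2(a)\,dm_t=\int(E_\omega f_1)\,f_2(a)\,dm_t.$$

This identity passes to $m$. A monotone class argument then gives $\int u_B\,dm=m(\mathcal L\in B)$. By Birkhoff's theorem, $m(\mathcal L=\dagger)=0$. By (a3), $\int u_{\{\dagger\}}\,dm_t=P(\mathcal L(\cdot,a_0)=\dagger)$ for every $t$. Passing to the limit shows that this probability is zero.

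*Step 2: there are finitely many limits.* Call $B$ *attainable* if $P(\mathcal L(\cdot,a)\in B)>0$ for some $a$. For attainable $B$, put $M(\omega)=\max_au_B(\omega,a)$.

By (a3), $M\circ\vartheta^t$ is a bounded submartingale. It converges and is stationary, so $M\circ\vartheta=M$ almost surely. By ergodicity $M$ is constant. Lévy's zero-one law in (a3) shows that the constant is one.

Let $B_1,\dots,B_J$ be disjoint and attainable. For almost every $\omega$ there are states $a^1,\dots,a^J$ with $u_{B_i}(\omega,a^j)=1_{\{i=j\}}$. By equicontinuity there is $\delta>0$, independent of the sets, such that with positive probability these states are $\delta$-separated. Since $K$ is compact, $J$ is bounded.

Take a family with $J$ maximal. No member can be split into two attainable sets, so each contains an attainable singleton $\{\mu_j\}$. By maximality, the complement of $\{\mu_1,\dots,\mu_J\}$ is not attainable. Define $\iota$ by $\mathcal L(\cdot,a_0)=\mu_\iota$.

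*Step 3: general test functions.* Each $\mu_j$ is shift invariant and extends to a two-sided law. By the ergodic theorem, its $V$-marginal is $P$.

The asserted convergence holds by definition for continuous functions of the two states and finitely many $V_i$. These are dense in $L^1(P;C(K^2))$. Birkhoff's theorem, applied to the supremum over states of the approximation error, gives the general case. Taking $f=|a_s-G(x_s,a_{s-1})|$ shows that $\mu_j$ satisfies (1). ∎

Let $\mathcal C$ be the class of continuous functions $f(x,a,y)$ for which $|f(x,a,0)|$ and the Lipschitz constant in $y$ are bounded by a multiple of $(1+|x|)^2$. We write $f_t=f(x_t,a_{t-1},y_t)$.

This class contains $h_t(\theta)$, $\nabla h_t(\theta)$, the moduli of continuity of $\nabla h_t$ in $\theta$, and

$$\Gamma_t=(1+|x_t|)^2(1+|y_t|).$$

On $\Theta$ we have $|h_t|+|\nabla h_t|\le\text{const}\cdot\Gamma_t$. Under A.1, dominated convergence shows that every $Q_j$ is infinitely differentiable.

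**Proof of theorem 4.3.** We use the ODE method of Kushner & Clark (1978), along a fixed sample path.

Let $f\in\mathcal C$ and $S_t=\sum_{1\le i<t}(f_i-E_\iota f)$. Suppose that $S_t=o(t^\gamma)$ and $\eta_t=O(t^{-\gamma})$ for some $\gamma\le1$. Lemma 4.2 and A.3 give this with $\gamma=1$. Summation by parts and monotonicity of $\eta_t$ bound $|\sum_{i=t}^{s-1}\eta_i(f_i-E_\iota f)|$ by

$$o(1)\Big(s^\gamma\eta_{s-1}+t^\gamma\eta_t+\sum_{t<i<s}i^\gamma(\eta_{i-1}-\eta_i)\Big)\le o(1)\,(\text{const}+\tau_s-\tau_t).$$

Thus, for every $H>0$,

$$\max_{s\ge t:\ \tau_s-\tau_t\le H}\Big|\sum_{i=t}^{s-1}\eta_i(f_i-E_\iota f)\Big|\to0. \tag{a4}$$

Apply this to $\Gamma_t$ and to $h_t(\theta)$ for $\theta$ in a countable dense set. On windows of bounded length, the first choice gives

$$\sum_{i=t}^{s-1}\eta_i\Gamma_i\le\text{const}\cdot(\tau_s-\tau_t)+o(1). \tag{a5}$$

Truncation is nonexpansive, so (a5) proves equicontinuity.

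Divide a window into pieces of length about $\epsilon$. On each piece, replace $\hat\theta_i$ by a fixed point of a finite $\epsilon$-net taken from the dense set. By (a5), the resulting error in $\sum\eta_i(h_i(\hat\theta_i)-\bar h_\iota(\hat\theta_i))$ is $O(\epsilon)+o(1)$. By (a4), these sums therefore tend to zero uniformly on windows.

Every limit of $\theta^t(\cdot)$ consequently has the form

$$\theta(\tau)=\theta(0)+\int_0^\tau\bar h_\iota(\theta(u))\,du-Z(\tau),$$

where $Z$ is the Lipschitz limit of the accumulated truncations. A coordinate of $Z$ can increase only when that coordinate of $\theta$ is at its upper bound, and can decrease only at its lower bound. Hence $\dot Z\in\mathcal N(\theta)$ almost everywhere, which proves (a).

Along solutions of (4), $dQ_\iota/d\tau=-|\dot\theta|^2$. Each equilibrium is a critical point of $Q_\iota$ restricted to the relative interior of a face of $\Theta$. By Sard's theorem, the values of $Q_\iota$ at equilibria form a null set.

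Suppose that $Q_\iota(\hat\theta_t)$ does not converge. It then crosses upward, infinitely often, an interval $[q,q+\delta]$ where $q$ is not such a value. Shift $\theta^0$ to the last visit to level $q$ in each crossing. A limit of these shifts solves (4), starts at a nonequilibrium point of level $q$, and stays at level at least $q$ for a positive time. This is impossible.

So $Q_\iota(\hat\theta_t)$ converges. Every limit point of $\hat\theta_t$ then starts a solution along which $Q_\iota$ is constant, and is therefore an equilibrium. This proves (b).

The set of limit points is connected, because $|\hat\theta_{t+1}-\hat\theta_t|\to0$. In case (c) it meets the domain of attraction of an asymptotically stable equilibrium. That equilibrium is isolated and is the only one in its domain, so it is the only limit point. It is a local minimizer because $Q_\iota$ decreases along solutions. ∎

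**Lemma C.** *Assume A.1, A.2, B.1 and B.2. Let $f\in\mathcal C$, $P(\iota=j)>0$, and $S_t=\sum_{1\le s<t}(f_s-E_jf)$. On $\{\iota=j\}$, almost surely $S_t=o(t^\gamma)$ for every $\gamma>1/2$.*

*There is a matrix $\Sigma$, depending only on $j$ and $f$, such that the following hold conditionally on any event $\mathcal E\subseteq\{\iota=j\}$ of positive probability, on a possibly enlarged probability space.*

*(i) $t^{-1/2}S_{\lfloor t\,\cdot\rfloor}$ converges weakly to $\Sigma^{1/2}W$.*

*(ii) $\max_{s\le t}|S_s|\le\chi Z_t$, where $\chi$ is a finite random variable and $E(Z_t\mid\mathcal E)\le\sqrt t$.*

**Proof.** Number the cycles $\zeta_i$ so that $\zeta_0$ contains time $0$. Their joint law is equivalent to the i.i.d. law $P^\circ$, since only $\zeta_0$ is length biased. Let $R_i$ be the state at the end of cycle $i$. Then $(R_i)_{i\ge0}$ is a Markov chain driven by the i.i.d. cycles $\zeta_1,\zeta_2,\dots$. Denote its kernel by $\mathsf P$.

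*Step 1: Doeblin's condition.* Apply lemma B on the event that $V_0$ is a mark, with $\kappa_t$ the number of marks in $1,\dots,t$. The state after $t$ cycles is a function of $(a_t,(V_s)_{s>t},\kappa_t)$. Hence there are $t$ and $\delta$ such that

$$\|\mathsf P^t(a,\cdot)-\mathsf P^t(\bar a,\cdot)\|\le1/2\qquad\text{if }|a-\bar a|<\delta.$$

Let $\varphi$ be the sum of $\mathsf P^t(a,\cdot)$ over a finite $\delta$-net. Then $\varphi(B)\le1/4$ implies $\mathsf P^t(a,B)\le3/4$ for all $a$. This is Doeblin's condition.

By Doob (1953, section V.5), $\mathsf P$ has finitely many ergodic invariant laws, each with finitely many cyclic classes. For a common multiple $d$ of the periods, $\mathsf P^{id}(a,\cdot)$ converges in total variation, geometrically and uniformly in $a$. The limit is a mixture of the invariant laws conditioned on their cyclic classes. For $a$ in a cyclic class, it is the law conditioned on that class.

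*Step 2: passage to a stationary chain.* Let $\lambda$ be the limit of the laws of $R_{id}$. The law of $R_i$ and $\lambda\mathsf P^i$ merge in total variation. By the maximal coupling theorem (Goldstein, 1979), two processes whose laws after time $i$ merge in total variation can be coupled so that they eventually coincide.

We can thus construct a copy $(\tilde R_i,\tilde\zeta_i)$ with $\tilde R_0\sim\lambda$ that agrees with $(R_i,\zeta_i)$ for all large $i$. Extend the copy to negative times using the conditional laws of the stationary chains. Its law is then absolutely continuous with respect to a mixture of finitely many stationary ergodic two-sided laws.

On $\{\iota=j\}$, lemma 4.2 shows that the empirical distribution of the $R_i$ tends to the law of $a_0$ under $\mu_j$ given that $V_0$ is a mark. This determines the ergodic component of the copy. Call its law $\bar P$. For every $\mathcal E$ as in the lemma, the law of the copy given $\mathcal E$ is absolutely continuous with respect to $\bar P$.

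Let $H_i$ be the sum of $f_s-E_jf$ over cycle $i$. It is a function of $R_{i-1}$ and the cycle sequence. Define $H_i^{(m)}$ in the same way, using the shifts of $y^{(m)}$ in place of the targets. It depends only on $R_{i-1}$ and $\zeta_{i-m},\dots,\zeta_{i+m}$.

For any stationary functional $X_s$ of $\{V_t\}$, the Cauchy–Schwarz inequality and the cycle formula for stationary means give

$$E^\circ\Big(\sum_{s\in\text{cycle}}(1+|x_s|)^2|X_s|\Big)^2\le E^\circ\Big(\ell\sum_{s\in\text{cycle}}(1+|x_s|)^4|X_s|^2\Big)=(E^\circ\ell)\,\|X_0\|_*^2.$$

Thus the cycle sums of $\Gamma_s$ are square integrable, and

$$\Big(E^\circ\sup_{R_{i-1}\in K}|H_i-H_i^{(m)}|^2\Big)^{1/2}\le\text{const}\cdot\nu_m. \tag{a6}$$

Take $m=\lfloor i/2\rfloor$. The errors in (a6) are then almost surely summable over $i$, for both the original process and the copy. The two approximations agree for large $i$. Hence $\sum_{i\ge1}|H_i-\tilde H_i|<\infty$ almost surely. Since $S_t=o(t)$ on $\{\iota=j\}$, the ergodic theorem also gives $\bar E\tilde H_1=0$.

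*Step 3: martingale approximation.* Work under $\bar P$ and omit the tildes. Let $\mathcal H_i=\sigma(R_l,\zeta_l:l\le i)$. Let $\mathcal P$ be the finite, shift-invariant $\sigma$-field generated by the cyclic class of $R_0$. By (a6),

$$\|H_0-\bar E(H_0\mid\mathcal H_m)\|_{L^2}\le\text{const}\cdot\nu_m.$$

For $m=\lfloor i/2\rfloor$, we have $\bar E(H_i^{(m)}\mid\mathcal H_0)=\mathsf P^{i-m-1}g_m(R_0)$ with uniformly bounded functions $g_m$. Step 1 and (a6) therefore give, for some $\rho<1$,

$$\|\bar E(H_i\mid\mathcal H_0)-\bar E(H_i\mid\mathcal P)\|_{L^2}\le\text{const}\cdot(\nu_{\lfloor i/2\rfloor}+\rho^i).$$

Both bounds are summable. This is Gordin's condition for the stationary sequence $H_i-\bar E(H_i\mid\mathcal P)$ (Hall & Heyde, 1980, chapter 5). It yields

$$H_i=\bar E(H_i\mid\mathcal P)+m_i+g^*_i-g^*_{i+1},$$

where $m_i$ are stationary ergodic square integrable martingale differences and $g_i^*$ is stationary and square integrable. The first term is periodic and sums to zero over a period.

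Let $M_i=m_1+\dots+m_i$, and let $\kappa_t\le t$ count the marks in $1,\dots,t$. Square integrability makes $g_i^*$ and the cycle sums of $\Gamma_s$ almost surely $o(\sqrt i)$. On $\{\iota=j\}$ we obtain

$$S_t=M_{\kappa_t}+o(\sqrt t),\qquad\kappa_t/t\to1/E^\circ\ell.$$

The martingale strong law gives $S_t=o(t^\gamma)$.

The functional central limit theorem holds for $M$ under $\bar P$ (Billingsley, 1968, theorem 23.1). For partial sums over an ergodic system, such a theorem persists under every absolutely continuous change of measure (Zweimüller, 2007). This proves (i), with

$$\Sigma=\bar E(m_1m_1')/E^\circ\ell.$$

Finally, let $\psi$ be the density, with respect to $\bar P$, of the law of the copy given $\mathcal E$. By Doob's inequality, (ii) holds with $Z_t$ a constant multiple of $(\sqrt t+\max_{i\le t}|M_i|)/(1+\psi)$. ∎

**Proof of theorem 4.4.** Lemma C supplies $S_t=o(t^\gamma)$ in the proof of theorem 4.3, which proves (a).

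For (b) we reduce the recursion to partial sums, in the manner of Walk (1977). Work on $\mathcal E$. Theorem 4.3 gives $\bar h_j(\theta^*)=0$, and truncation is eventually inactive. With $\Delta_t=\hat\theta_t-\theta^*$, we have for all large $t$

$$\Delta_{t+1}=\Big(I-\frac\eta tA_t\Big)\Delta_t+\frac\eta th_t(\theta^*),\qquad A_t=-\int_0^1\nabla h_t(\theta^*+u\Delta_t)\,du.$$

Apply lemma 4.2 to $\nabla h_t(\theta^*)$, to its moduli of continuity, and to $\Gamma_t$. This gives

$$\frac1t\sum_{s\le t}A_s\to A,\qquad\sum_{s\le t}|A_s|=O(t).$$

Put $\Pi_{s,t}=(I-\eta A_{t-1}/(t-1))\cdots(I-\eta A_s/s)$. For fixed $M>1$, these products are bounded for $s\le t\le Ms$. The averaging argument in the proof of theorem 4.3, applied to this linear recursion in logarithmic time, shows that

$$\max_{s\le t\le Ms}\big|\Pi_{s,t}-(s/t)^{\eta A}\big|\to0\qquad(s\to\infty). \tag{a7}$$

Choose $\lambda\in(1/2,1)$ below the smallest eigenvalue of $\eta A$. Multiplying over dyadic intervals gives $|\Pi_{s,t}|\le\text{const}\cdot(s/t)^\lambda$ for $t\ge s\ge t_0$, with a random $t_0$.

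Let $S_t=\sum_{1\le s<t}h_s(\theta^*)$. Solving the recursion and summing by parts yields

$$\Delta_t=\frac{\eta S_t}{t-1}+\eta\sum_{t_0<s<t}\Pi_{s+1,t}\,\frac{(I-\eta A_s)S_s}{s(s-1)}+O(t^{-\lambda}). \tag{a8}$$

Consider $\sqrt t\,\Delta_{\lfloor ut\rfloor}$ for $u\in[1,M]$. The contribution of the terms with $s\le\epsilon t$ is at most a finite random constant times

$$t^{1/2-\lambda}\sum_{i:\,2^i\le2\epsilon t}2^{i(\lambda-1)}Z_{2^i}.$$

By lemma C(ii), this expression has conditional mean $O(\epsilon^{\lambda-1/2})$.

In the remaining terms, (a7) lets us replace $\Pi_{s+1,\lfloor ut\rfloor}$ by $(s/ut)^{\eta A}$. We may also replace $A_s$ by $A$. Indeed, $A_s-A$ has vanishing averages on intervals of length proportional to $t$ and bounded absolute averages, while the other factors are asymptotically equicontinuous in probability by lemma C(i).

Let $t\to\infty$ and then $\epsilon\downarrow0$. With $B=\Sigma^{1/2}W$, the process $\sqrt t\,\Delta_{\lfloor ut\rfloor}$ converges weakly to

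$$\frac{\eta B(u)}u+\eta\int_0^u(v/u)^{\eta A}(I-\eta A)\frac{B(v)}{v^2}\,dv=\eta\,u^{-\eta A}\int_0^uv^{\eta A-I}\,dB(v).$$

Multiplying by $\sqrt u$ and setting $u=e^\tau$ gives the stated stationary process. Its covariance solves the stated matrix equation. ∎

**Proof of theorem 4.5.** Let $\mathcal D=\sigma(V_t:t\in\mathbb Z)$. By near epoch dependence, $(\tilde x_t,y_t)$ is $\mathcal D$-measurable. Given $\mathcal D$, the states form an inhomogeneous Markov chain.

*Step 1: forgetting.* Consider independent reference inputs, with $x_1$ uniform on the unit ball centered at $Re$ and $x_2,\dots,x_{N+1}$ uniform on the unit ball centered at zero. Integrating proposition 3.2 over the components orthogonal to $e$ shows that the law of $a_{N+1}$ is continuous in $a_1$ in total variation.

For large $R$, the state $a_1$ is arbitrarily close to the corner $\operatorname{sign}(c)$, whatever $a_0$ is. We may thus fix $R$ so that the reference laws of $a_{N+1}$ from any two initial states are within $1/2$ of each other.

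Since $\tilde x_t$ is bounded, the conditional law of any $N+1$ consecutive actual inputs dominates a fixed positive multiple of the reference law. Hence there is $\rho<1$ such that, given $\mathcal D$, the transition from time $s$ to time $t$ contracts total variation distances by a factor $\text{const}\cdot\rho^{t-s}$.

*Step 2: consistency.* For $f\in\mathcal C$, put $\bar f_t=E(f_t\mid\mathcal D)$ and $\mathcal H_s=\mathcal D\vee\sigma(\varepsilon_1,\dots,\varepsilon_s)$. Step 1 gives

$$|E(f_t\mid\mathcal H_s)-\bar f_t|\le\text{const}\cdot\rho^{t-s}(1+|y_t|),\qquad s<t. \tag{a9}$$

So $f_t-\bar f_t$ is an adapted $L^2$ mixingale with geometric coefficients.

The variable $\bar f_t$ is a function of $y_t$ and $\tilde x_1,\dots,\tilde x_t$, and is Lipschitz in $y_t$. A Gaussian law depends on its mean in a Lipschitz manner in total variation, also with the weight $(1+|x|)^2$ when the means are bounded. By step 1, the Lipschitz constant of $\bar f_t$ in $\tilde x_{t-i}$ is at most $\text{const}\cdot\rho^i(1+|y_t|)$.

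For bounded $\delta$, Hölder's inequality gives

$$\|(1+|y_t|)\,\delta\|_{L^2}\le\text{const}\cdot\|\delta\|_{L^2}^{1/2}.$$

Replace $y_t$ and the $\tilde x_{t-i}$ with $i\le m/2$ by their conditional expectations given $V_{t-m},\dots,V_{t+m}$, and replace earlier inputs by zero. The preceding bounds show that $\bar f_t$ is NED of size $-1/2$. It is also bounded in $L^r$. With the mixing sizes in C.1, $\bar f_t-Ef_t$ is therefore an $L^2$ mixingale of size $-1/2$ (Davidson, 1994, theorem 17.5).

For mixingales $X_t$ of this size with bounded magnitude constants, McLeish (1975) proves that $\sum\eta_tX_t$ converges almost surely if $\sum\eta_t^2<\infty$. He also proves $E\max_{s\le t}|\sum_{i\le s}X_i|^2=O(t)$. Applying these results to both parts, we find that $\sum\eta_t(f_t-Ef_t)$ converges almost surely.

Together with C.3 and $\sup_tE\Gamma_t<\infty$, this gives (a5), and it gives (a4) for $h_t(\theta)$ with mean $\bar h(\theta)$. The functions $\frac12E|y_t-F(x_t,a_{t-1},\theta)|^2$ have derivatives of each order bounded uniformly in $t$, and their gradients converge. Thus $\bar h=-\nabla Q$ with $Q$ smooth. The rest of the proof of theorem 4.3 applies unchanged.

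*Step 3: normality.* Suppose that the data are stationary. By step 1, starting the conditional chain in the remote past defines a two-sided version of $(\varepsilon_t,a_t)$ that is jointly stationary with $\{V_t\}$. This version is ergodic, because $\{V_t\}$ is ergodic and conditional covariances between distant windows decay geometrically. Step 1 also lets us couple it, given $\mathcal D$, so that it eventually equals the actual process. The strong laws used in the proof of theorem 4.4 follow.

The estimates of step 2 hold for the stationary version, with $\mathcal H_s$ generated by $\mathcal D$ and the inputs and states up to time $s$. By (a9), $f_t-\bar f_t$ is a stationary ergodic martingale difference plus a square integrable coboundary.

The martingale property persists conditionally on $\mathcal D$. The ergodic theorem gives convergence of the conditional variances and the Lindeberg condition. Thus this part satisfies the functional central limit theorem conditionally on $\mathcal D$, with a nonrandom covariance.

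The other part, $\bar f_t-Ef_t$, is a stationary ergodic mixingale of size $-1/2$. Such a sequence satisfies Hannan's condition and hence the functional central limit theorem (Dedecker, Merlevède, & Volný, 2007). As this part is $\mathcal D$-measurable, the two Brownian limits are independent. Let $\Sigma$ be the sum of their covariances.

Zweimüller's theorem transfers the limit to the law conditioned on $\{\hat\theta_t\to\theta^*\}$. This gives property (i) of lemma C, and McLeish's maximal inequality gives property (ii). The proof of theorem 4.4(b) now applies. ∎

**Example for remark 2.** Let $x_t=(\varepsilon_t,0)'$ and $y_t=\varepsilon_t^2$, with $\varepsilon_t$ i.i.d. uniform on $[-1,1]$. Put $s_t=2(a_{1,t}-a_{2,t})-2$, and let

$$\begin{aligned}a_{1,t}&=\tanh(4s_{t-1}+4+x_{2,t}),\\ a_{2,t}&=\tanh(4s_{t-1}-4+2x_{2,t}),\\ a_{3,t}&=\tanh(s_{t-1}+x_{1,t}+3x_{2,t}).\end{aligned}$$

The weights are separated along $(0,1)'$, and the inputs are nonsingular along $(1,0)'$. Take the linear output $W_ra_t+v$ and $\eta_t=1/t$.

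We have $s_t=g(s_{t-1})$, where

$$g(s)=2\tanh(4s+4)-2\tanh(4s-4)-2.$$

This function maps each of $I_\pm=\pm[1/2,3/2]$ monotonically over $[-3/2,3/2]$. On these intervals, $|\dot g|>3$ wherever $|g|\le3/2$. The two inverse branches are thus contractions, with fixed points $s^\pm\in I_\pm$, and every itinerary in $\{I_+,I_-\}$ is realized by some $s_0$. Choose an itinerary that alternates between the two intervals on blocks $[t_i,t_{i+1})$ with $t_{i+1}/t_i\to\infty$.

When $s_t$ is frozen at $s^\pm$, the first two units are constant. The least squares weight on the third has the sign of $\operatorname{Cov}(\varepsilon_t^2,\tanh(s^\pm+\varepsilon_t))$. Since

$$\tanh(s+\varepsilon)+\tanh(s-\varepsilon)=\frac{2\sinh2s}{\cosh2s+\cosh2\varepsilon},$$

this sign is negative at $s^+$ and positive at $s^-$. If $\Theta$ contains a least squares solution for each case, the two convex criteria have no common stationary point in $\Theta$.

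On windows well inside the blocks, the strong law gives (a4) for the corresponding criterion. The estimates therefore follow the two ODEs in alternation. A limit of $\hat\theta_t$ would be an equilibrium of both, so with probability one there is no limit.

## References

Albertini, F., & Dai Pra, P. (1995). Forward accessibility for recurrent neural networks. *IEEE Transactions on Automatic Control*, **40**, 1962–1968.

Araújo, V. (2000). Attractors and time averages for random maps. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, **17**, 307–369.

Barrientos, P. G., Malicet, D., Nakamura, F., Nakano, Y., & Toyokawa, H. (2025). *Finitude of physical measures for Markovian random maps.* arXiv:2507.12736.

Barrientos, P. G., Nakamura, F., Nakano, Y., & Toyokawa, H. (2022). *Finitude of physical measures for random maps.* arXiv:2209.08714.

Ben-Hur, A., Roitershtein, A., & Siegelmann, H. T. (2004). On probabilistic analog automata. *Theoretical Computer Science*, **320**, 449–464.

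Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations.* Berlin: Springer.

Billingsley, P. (1968). *Convergence of probability measures.* New York: Wiley.

Davidson, J. (1994). *Stochastic limit theory.* Oxford: Oxford University Press.

Dedecker, J., Merlevède, F., & Volný, D. (2007). On the weak invariance principle for non-adapted sequences under projective criteria. *Journal of Theoretical Probability*, **20**, 971–1004.

Doob, J. L. (1953). *Stochastic processes.* New York: Wiley.

Elman, J. L. (1990). Finding structure in time. *Cognitive Science*, **14**, 179–211.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, **10**, 507–555.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, **19**, 60–80.

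Goldstein, S. (1979). Maximal coupling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **46**, 193–204.

Gonon, L., Grigoryeva, L., & Ortega, J.-P. (2020). Risk bounds for reservoir computing. *Journal of Machine Learning Research*, **21**(240).

Hall, P., & Heyde, C. C. (1980). *Martingale limit theory and its application.* New York: Academic Press.

Jaeger, H. (2001). *The "echo state" approach to analysing and training recurrent neural networks.* GMD Report 148.

Kuan, C.-M., & Hornik, K. (1991). *Learning in a partially hard-wired recurrent network.* BEBR Faculty Working Paper 91-0114, University of Illinois, Urbana-Champaign.

Kuan, C.-M., Hornik, K., & White, H. (1994). A convergence result for learning in recurrent neural networks. *Neural Computation*, **6**, 420–440.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems.* New York: Springer.

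Lam, S. C.-H., Sirignano, J., & Spiliopoulos, K. (2025). *Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks.* arXiv:2501.08040.

Li, X., Liang, J., & Zhang, Z. (2023). *Online statistical inference for nonlinear stochastic approximation with Markovian data.* arXiv:2302.07690.

Maass, W., & Sontag, E. D. (1999). Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, **11**, 771–782.

Massé, P.-Y., & Ollivier, Y. (2020). *Convergence of online adaptive and recurrent optimization algorithms.* arXiv:2005.05645.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability*, **3**, 829–839.

Meyn, S. P., & Tweedie, R. L. (1993). *Markov chains and stochastic stability.* London: Springer.

Ortega, J.-P., & Rossmannek, F. (2025). *Stochastic dynamics learning with state-space systems.* arXiv:2508.07876.

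Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, **5**, 589–593.

Walk, H. (1977). An invariance principle for the Robbins–Monro process in a Hilbert space. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **39**, 135–150.

Yildiz, I. B., Jaeger, H., & Kiebel, S. J. (2012). Re-visiting the echo state property. *Neural Networks*, **35**, 1–9.

Zweimüller, R. (2007). Mixing limit theorems for ergodic transformations. *Journal of Theoretical Probability*, **20**, 1059–1071.
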